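# How Much Can Layer-Wise Dreaming Repair? An All-or-Nothing Law for Pattern Stability in Multidirectional Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dreaming $L$-directional Associative Memory of Barra, Durante, Ladiana and Marra Solazzo, sleep reshapes the couplings inside each of $L$ layers of $N$ neurons, while the couplings between layers remain Hebbian. We determine how far this design can be pushed when the dreaming kernel is replaced by arbitrary intra-layer couplings, without self-couplings, chosen with full knowledge of the data. The criterion is zero-temperature stability of $K=\alpha N$ random patterns, with $N\to\infty$ at fixed $L$.

For couplings that need not be symmetric, we obtain the exact critical load for error-free storage. The formula also covers majority-vote patterns learned from an odd number of noisy examples. With noiseless data and uniform inter-layer coupling, it gives about $3.02$ at $L=3$ and grows as $L/(2\log L)$.

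In this noiseless, uniform network, for large $L$ and $1\le\alpha\le2L$, sleep is all-or-nothing. Below $(1-o(1))L/(2\log L)$, a local replay rule with symmetric couplings removes every unstable bit. Above $(1+o(1))L/(2\log L)$, no procedure lowers the number of unstable bits left by the inter-layer couplings by more than a vanishing fraction. The lower bound persists if each neuron may alter any $N$ of its synapses, inside or outside its layer.

## 1. Introduction

A memory that learns quickly makes mistakes, and Crick and Mitchison (1983) suggested that sleep is when they are corrected. Attractor networks turn this suggestion into a quantitative question. Hebb's rule retrieves about $0.138$ patterns per neuron if a few wrong bits are accepted (Amit et al., 1985), and a vanishing number per neuron if none are (McEliece et al., 1987). One may then ask how much of the loss an off-line stage can recover.

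When every synapse is plastic, the benchmarks are classical. The projection rule stores one pattern per neuron without error (Kanter and Sompolinsky, 1987), and unconstrained couplings store two (Cover, 1965; Gardner, 1988). The dreaming kernel of Fachechi et al. (2019) interpolates between Hebb's rule and the projector, and its capacity has recently been re-examined by Stojnic (2026).

Barra et al. (2026) bring this kernel into a multimodal network, the Dreaming $L$-directional Associative Memory (DLAM). Their replica-symmetric analysis and simulations indicate that dreaming and inter-layer coupling reinforce each other, raising the viable load and reducing the number of examples needed. Their architecture has a feature absent from the single-layer theory: sleep acts only within layers. It therefore reaches a fraction $1/L$ of the synapses, and the rest keep their Hebbian values.

Each added layer thus supplies signal together with crosstalk that sleep cannot remove at its source. The classical results place the best error-free load between $2$, obtained by overpowering the other layers, and $2L$, which would allow every synapse to change. To our knowledge, neither its value nor its order of growth was known.

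In this paper we compute that load exactly, for couplings that need not be symmetric (Theorem 1). For noiseless data and uniform coupling it grows as $L/(2\log L)$, and for large $L$ we prove two stronger statements. Above this scale, sleep leaves almost as many unstable bits as it found, wherever the plastic synapses are placed (Theorem 2). Below it, a symmetric replay rule removes them all, so the limit is attained within energy-based models (Theorem 3). No replica ansatz is used.

Section 2 defines the model, Section 3 states the results, and Section 4 evaluates the critical load. Section 5 discusses related work and limitations. The proofs are in the Appendices.

## 2. Model

### 2.1 Architecture

There are $L\ge2$ layers of $N$ binary neurons and $K=\lfloor\alpha N\rfloor$ archetypes, with independent uniform entries $\xi^\mu_{i,l}=\pm1$. The network sees $M$ examples of each archetype. In layer $l$, their bits are flipped independently with probability $(1-r_l)/2$, where $r_l\in(0,1]$.

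We take $M$ odd, write $\hat\xi^\mu_{i,l}$ for the mean of the examples, and set

$$
Y^\mu_{i,l}=\frac{\hat\xi^\mu_{i,l}}{\sqrt{\mathbb E(\hat\xi^\mu_{i,l})^2}},\qquad \sigma^\mu_{i,l}=\operatorname{sign}\hat\xi^\mu_{i,l}.
$$

The corresponding $N\times K$ matrices are $\mathbf Y_l$ and $\boldsymbol\sigma_l$, and $Y_l$ denotes a generic entry of $\mathbf Y_l$. The local field in state $s$ is

$$
h_{i,l}(s)=\sum_{j\ne i}J^l_{ij}s_{j,l}+\sum_{m\ne l}\frac{g_{lm}}N\sum_{j,\nu}Y^\nu_{i,l}Y^\nu_{j,m}s_{j,m}. \tag{1}
$$

The second term is the DLAM inter-layer coupling. We assume that $g_{lm}=g_{ml}\ge0$ and that every layer is coupled to some other layer.

The network is *homogeneous* if all $r_l=1$ and all $g_{lm}=1/(L-1)$. The common value of $g_{lm}$ only fixes the unit of the fields.

Throughout, $N\to\infty$ with all other parameters fixed, and "with high probability" (w.h.p.) refers to this limit. Logarithms are natural. We write $Z$ for an independent standard Gaussian, $\varphi$ for its density, and $Q(x)=\mathbb P(Z>x)$.

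### 2.2 Layer-wise dreaming

In the DLAM, $J^l$ is a fixed multiple of the off-diagonal part of

$$
\frac{1+t}N\,\mathbf Y_l(I+t\Sigma_l)^{-1}\mathbf Y_l^\top,\qquad \Sigma_l=\mathbf Y_l^\top\mathbf Y_l/N, \tag{2}
$$

where $t$ is the sleep time. By *layer-wise dreaming* we mean any choice of $J^1,\dots,J^L$, possibly depending on the data of all layers. Self-couplings are excluded, since they only add a constant to the energy. The *bare network* has all $J^l=0$.

### 2.3 Storage task

The stability of a bit is $\Delta^\mu_{i,l}=\sigma^\mu_{i,l}h_{i,l}(\sigma^\mu)$. The bit is *unstable* if $\Delta^\mu_{i,l}\le0$, and storage is *error-free* if no bit is unstable.

The majority patterns $\sigma^\mu$ are the best possible targets. The posterior mean of $\xi^\mu_{i,l}$ has sign $\sigma^\mu_{i,l}$ and modulus at least $r_l$. Hence any state $s$ computed from the data satisfies

$$
\mathbb E[\xi^\mu_{i,l}s_{i,l}]\le m_l^*-2r_l\,\mathbb P(s_{i,l}\ne\sigma^\mu_{i,l}),\qquad m_l^*:=\mathbb E[\xi^\mu_{i,l}\sigma^\mu_{i,l}]. \tag{3}
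$$

Error-free storage therefore gives fixed points with the largest Mattis magnetisation that the dataset permits.

**Remark 1.** The kernel (2) does not achieve this. In the homogeneous network it leaves an expected fraction of unstable bits bounded away from zero, at every $\alpha>0$ and uniformly in $t$ (Appendix A).

## 3. Statistical–mechanical analysis

### 3.1 The critical load

Put

$$
c_l=\mathbb E|Y_l|,\qquad u_l=\sum_{m\ne l}g_{lm}c_m,\qquad v_l=\sum_{m\ne l}g_{lm}^2,\qquad \Lambda_l=\frac{u_l^2}{v_l}.
$$

The ratio $\Lambda_l$ is the effective number of layers helping layer $l$. Define

$$
\frac1{\alpha_l}=\min_{x\ge0}\Big\{\mathbb E\big(Z-x|Y_l|\big)_+^2+\frac{x^2}{\Lambda_l}\Big\},\qquad \alpha_c=\min_l\alpha_l. \tag{4}
$$

The expression in braces equals $1/2$ at $x=0$ and has negative slope there, so $\alpha_c>2$.

**Theorem 1 (exact threshold).** *Allow arbitrary intra-layer couplings, not necessarily symmetric.*

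*(a) If $\alpha<\alpha_c$, then w.h.p. some layer-wise dreaming gives error-free storage.*

*(b) If $\alpha>\alpha_l$, there is $\delta>0$ such that the following holds w.h.p. For every layer-wise dreaming, every neuron of layer $l$ has $\Delta^\mu_{i,l}<-\delta$ for at least $\delta K$ patterns.*

In the homogeneous network, differentiating (4) gives

$$
\alpha_c=\frac1{Q(x_L)},\qquad x_L=(L-1)\big[\varphi(x_L)-x_LQ(x_L)\big]. \tag{5}
$$

For large $x$ we have $\varphi(x)-xQ(x)\sim\varphi(x)/x^2$ and $Q(x)\sim\varphi(x)/x$. It follows that $x_L^2\sim2\log L$ and $Q(x_L)\sim x_L^2/L$, so

$$
\alpha_c\sim\frac{L}{2\log L}\qquad(L\to\infty).
$$

For bounded couplings, the obstruction also applies to nearby fixed points, meaning states with $s_{i,l}h_{i,l}(s)\ge0$ at every neuron.

**Corollary 1.** *Let $\alpha>\alpha_c$ and $R>0$. There is $\delta'>0$ such that the following holds w.h.p. Whenever all $J^l$ have operator norm at most $R$, any fixed points $s^1,\dots,s^K$ differ from $\sigma^1,\dots,\sigma^K$ in at least $\delta'NK$ bits in total.*

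### 3.2 Above the threshold: almost nothing is repaired

In the bare homogeneous network, the fraction of unstable bits tends to

$$
p=Q\Big(\sqrt{(L-1)/\alpha}\Big),
$$

by Lemma 1 in Appendix A. The next bound shows that this fraction soon becomes almost irreducible. It covers more procedures than layer-wise dreaming.

**Theorem 2 (lower bound).** *There are absolute constants $C,L_0$ with the following property. Take the bare homogeneous network with $L\ge L_0$ and $1\le\alpha\le2L$. Then w.h.p., for every neuron and every replacement of at most $N$ of its incoming couplings by arbitrary real numbers, the fraction of patterns unstable at that neuron is at least*

$$
\Big(1-\frac C{\log L}\Big)p-\frac{C\log^5L}{\alpha}. \tag{6}
$$

*In particular, this fraction is at least $(1-2C/\log L)\,p$ if*

$$
\alpha\ge\alpha_+:=\frac L{2\log L-16\log\log L}.
$$

Both the positions and the values of the altered couplings may depend on all the data.

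### 3.3 Below the threshold: symmetric replay repairs everything

Theorem 1(a) treats each neuron separately, so its couplings need not derive from an energy. Symmetry makes the problem harder, because a synapse changed to help one neuron also acts on its partner. Nevertheless, it costs nothing at leading order.

Let $\varepsilon=1/\log L$, and apply the symmetric perceptron rule (Gardner, 1988) within layers as follows.

> **Algorithm 1 (coordinated replay).** Start from the bare network. While some bit has $\Delta^\mu_{i,l}\le\varepsilon$, choose any such bit and add $(\varepsilon/N)\,\sigma^\mu_{i,l}\sigma^\mu_{j,l}$ to both $J^l_{ij}$ and $J^l_{ji}$, for every $j\ne i$.

A pattern is replayed in all layers together, but only intra-layer synapses change.

**Theorem 3 (construction).** *There is an absolute constant $L_0$ with the following property. Take the homogeneous network with $L\ge L_0$ and*

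$$
1\le\alpha\le\alpha_-:=\frac L{2\log L+48\log\log L}.
$$

*Then w.h.p. Algorithm 1 halts after at most $N^2$ corrections per layer. Its couplings are symmetric, satisfy $\|J^l\|_F^2\le4\varepsilon^{12}N$, and make every stability larger than $\varepsilon$.*

The main task is to prove that a symmetric solution exists. We reserve half of a layer as a core and connect the remaining neurons to it in blocks of decreasing size. Each block is made stable when it is connected. It also halves the correction that the core still needs, so that none remains after $O(\log N)$ blocks.

Since $\alpha_+/\alpha_-\to1$, Theorems 2 and 3 together give the all-or-nothing law.

## 4. Numerical values and design rules

Table 1 evaluates (5); no simulation is involved. The last two rows are the classical loads when sleep may act on every synapse.

| $L$ | 2 | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
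| Best layer-wise dreaming, $\alpha_c$ | 2.56 | 3.02 | 3.43 | 5.44 | 23.4 | 135 |
| Projector on the whole network | 2 | 3 | 4 | 10 | 100 | 1000 |
| Best couplings on the whole network | 4 | 6 | 8 | 20 | 200 | 2000 |

*Table 1. Error-free loads $K/N$ for the homogeneous network.*

Already at $L=4$, the projector applied to the whole network beats every layer-wise procedure. Sparse plasticity still goes a long way. At $L=100$, altering one synapse in a hundred stores $0.234$ patterns per neuron without error.

Equation (4) also shows how to couple layers of unequal quality. The load $\alpha_l$ increases with $\Lambda_l$, and Cauchy–Schwarz gives $\Lambda_l\le\sum_{m\ne l}c_m^2$. The choice $g_{lm}\propto c_lc_m$ gives equality in all layers at once and is therefore optimal.

## 5. Discussion

### The mechanism

A counting heuristic explains the scale. Each neuron inherits about $pK$ errors from the Hebbian couplings and has $N$ parameters with which to correct them. These numbers balance when $\alpha e^{-L/2\alpha}\approx1$, that is, near $L/(2\log L)$. Because $p$ depends exponentially on $L/\alpha$, a small relative change of load takes the neuron from a large surplus of parameters to a large deficit.

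### Data–computation trade-off

By (3), sleep can replace examples only until the magnetisation reaches $m_l^*$. Theorem 1 gives fixed points at this ceiling for $\alpha<\alpha_c$. Corollary 1 shows that bounded couplings fall short of it by a constant, on average, for $\alpha>\alpha_c$. This includes the kernel (2) at every sleep time.

### Connections to earlier work

Theorem 1 follows the convex-duality approach to Gardner's problem (Stojnic, 2013), through the statistical dimension (Amelunxen et al., 2014) and its universality (Oymak and Tropp, 2018). The minimisation behind (5) has the same form as in nonnegative sparse recovery (Donoho and Tanner, 2005).

The use of fresh blocks in Theorem 3 adapts the golfing scheme of Gross (2011). Lemma 3 is a variant of the truncation arguments of Candès and Tao (2005) and Lyubarskii and Vershynin (2010). The part specific to our problem is the control of the back-reaction caused by symmetry.

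Symmetric Gardner problems were studied with replicas by Gardner et al. (1989). Benedetti et al. (2022) compared the symmetric perceptron with Hebbian unlearning. Much larger multilayer capacities are possible with non-quadratic energies (Agliari et al., 2026), which our bounds do not cover.

### Limitations

Our criterion differs from the equilibrium retrieval studied by Barra et al. We prove nothing about basin sizes, positive temperature or disentanglement. Theorem 2 counts unstable bits at the stored patterns and does not locate nearby attractors.

Theorems 2 and 3 concern the homogeneous network, and we have not optimised the large constant $L_0$. For symmetric couplings at small $L$, the values of $\alpha_c$ in Table 1 are only upper bounds.

## 6. Conclusion

With many homogeneous layers, confining sleep to the layers costs a factor of order $\log L$ in error-free capacity. Symmetric replay attains the resulting load $L/(2\log L)$ to leading order. No other placement of $N$ plastic synapses per neuron improves that leading order, so further gains require more synapses to be plastic.

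## Appendix A. Tools and the Hebbian field

Unlabelled norms are Euclidean or operator norms. A Rademacher matrix has independent uniform $\pm1$ entries. We use the Hoeffding, Bernstein, Hanson–Wright and Talagrand inequalities (see Vershynin, 2018), together with five further facts.

**(F1)** (Oymak and Tropp, 2018, Theorem I.) Let $E\subset\mathbb R^K\setminus\{0\}$ be nonempty and compact, and suppose it generates a convex cone. For a standard Gaussian vector $z$, put

$$
\operatorname{sd}(E)=\mathbb E\Big(\max_{\lambda\in E}\frac{z\cdot\lambda}{\|\lambda\|}\Big)_+^2 .
$$

Fix $c_0,\gamma\in(0,1)$. Suppose $\operatorname{sd}(E)\ge c_0K$ and $K$ is large in terms of $c_0,\gamma$. Let $A$ be a $K\times d$ Rademacher matrix. With probability $1-O(K^{-2})$, the kernel of $A^\top$ misses $E$ if $d\ge(1+\gamma)\operatorname{sd}(E)$, and meets $E$ if $d\le(1-\gamma)\operatorname{sd}(E)$.

**(F2)** An $m\times k$ matrix $A$ with independent, centred, bounded entries has $\|A\|\le C(\sqrt m+\sqrt k+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018). If $A$ is Rademacher and $m\ge2k$, then $\|Aw\|_1\ge cm\|w\|$ for all $w$, with probability at least $1-e^{-cm}$ (Litvak et al., 2005).

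**(F3)** Say that $\Phi$ has $\mathrm{RIP}(k,\eta)$ if $\|\Phi_T^\top\Phi_T-I\|\le\eta$ for every set $T$ of at most $k$ columns. If $X$ is $m\times K$ Rademacher and $k\log(eK/k)\le c\eta^2m$, then $X/\sqrt m$ has $\mathrm{RIP}(k,\eta)$ with probability at least $1-2e^{-c\eta^2m}$ (Vershynin, 2018).

**(F4)** (Boucheron et al., 2013, Theorem 6.7.) Let $F$ be a function of independent variables. Suppose that, at every point, the largest changes obtainable by altering one variable at a time have squares summing to at most $v$. Then $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/2v}$.

**(F5)** Take $m$ independent random points in $\mathbb R^d$. With probability at least $1-e^{-u}$, the number of points in every half-space is within $C\sqrt{m(d+u)}$ of its mean. This is the Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3) combined with bounded differences. Its proof by symmetrisation does not require identical distributions.

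Fix a neuron $(i,l)$. Let $y$ be row $i$ of $\mathbf Y_l$ and let $w=(J^l_{ij})_{j\ne i}$. By (1), its stabilities form the vector $Aw+b$, where

$$
A_{\mu j}=\sigma^\mu_{i,l}\sigma^\mu_{j,l},\qquad b_\mu=\operatorname{sign}(y_\mu)\,(Gy)_\mu,\qquad G=\sum_{m\ne l}\frac{g_{lm}}N\boldsymbol\sigma_m^\top\mathbf Y_m .
$$

The matrix $A$ is $K\times(N-1)$ Rademacher and is independent of $b$.

**Lemma 1.** *Let $B=u_l|Y_l|+\sqrt{\alpha v_l}\,Z'$, with $Z'$ an independent standard Gaussian. For every continuous $\psi$ of at most quadratic growth,*

$$
\frac1K\sum_\mu\psi(b_\mu)\longrightarrow\mathbb E\psi(B)
$$

*in probability, uniformly over the neurons of layer $l$. The empirical distribution functions also converge uniformly.*

*Proof.* By (F2), w.h.p. $\|G\|\le C$. Given the data of archetype $\mu$, the entries $G_{\mu\nu}$ with $\nu\ne\mu$ are independent, centred and subgaussian, with variance $v_l/N$. Hoeffding's and Bernstein's inequalities give, in probability and uniformly in $\mu$,

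$$
G_{\mu\mu}\to u_l,\qquad \max_{\nu\ne\mu}|G_{\mu\nu}|\to0,\qquad \sum_{\nu\ne\mu}G_{\mu\nu}^2\to\alpha v_l. \tag{7}
$$

Condition on such a $G$, which is independent of $y$. By the central limit theorem, $b_\mu\to B$ in law, uniformly in $\mu$. Its second moment also converges.

Suppose first that $\psi,\psi',\psi''$ are bounded, and put $q_\mu=\operatorname{sign}(y_\mu)\psi'(b_\mu)$. By Taylor's formula, altering $y_\nu$ changes $K^{-1}\sum_\mu\psi(b_\mu)$ by at most $C(|(G^\top q)_\nu|+1)/K$. The squares of these bounds sum to $O(1/K)$. Hence (F4) makes any fixed deviation exponentially unlikely.

Hanson–Wright gives the same conclusion for $\|b\|^2/K=\|Gy\|^2/K$. A union bound over neurons yields weak convergence together with convergence of second moments, which proves the first claim. The second follows because $B$ has a continuous distribution function. ∎

*Proof of Remark 1.* The nonzero eigenvalues of (2) are $(1+t)\lambda/(1+t\lambda)\le\max(1,\lambda)$, where $\lambda$ is an eigenvalue of $\Sigma_l$. Thus w.h.p. $\|J^l\|\le C$ uniformly in $t$, and $\|Aw\|^2\le CK$. At least half of the patterns then have $(Aw)_\mu\le C'$.

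In the homogeneous network, $b=\operatorname{diag}(y)\,G\operatorname{diag}(y)\mathbf 1$ has the law of $G\mathbf 1$, even given the data of layer $l$. Each of those patterns is therefore unstable with conditional probability at least $\mathbb P(B<-C')-o(1)$. ∎

## Appendix B. The critical load

Fix a layer $l$. For $|\theta|<\mathbb EB$ and $\kappa\ge0$, define

$$
f_\theta(\kappa)=\mathbb E\big(Z-\kappa(B+\theta)\big)_+^2 .
$$

This function is strictly convex, decreases at $0$ and diverges at infinity. It has a unique minimiser $\kappa_*>0$, and its minimum $f_\theta^*\in(0,1/2)$ is continuous in $\theta$.

With $x=\kappa u_l/\sqrt{1+\kappa^2\alpha v_l}$, merging the two Gaussians gives

$$
\alpha f_0(\kappa)-1=(1+\kappa^2\alpha v_l)\Big[\alpha\Big(\mathbb E(Z-x|Y_l|)_+^2+\frac{x^2}{\Lambda_l}\Big)-1\Big].
$$

As $\kappa$ varies, $x$ covers $[0,\sqrt{\Lambda_l/\alpha})$. This interval contains every $x\ge0$ at which the bracket is negative. Therefore

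$$
\alpha f_0^*<1\ \text{ if }\alpha<\alpha_l,\qquad \alpha f_0^*>1\ \text{ if }\alpha>\alpha_l. \tag{8}
$$

Write $b^\theta=b+\theta\mathbf 1$ and

$$
E^\theta=\Big\{\lambda\ge0:\sum_\mu\lambda_\mu=1,\ b^\theta\cdot\lambda\le0\Big\},\qquad E^\theta_D=\big\{\lambda\in[D^{-1},D]^K:\ b^\theta\cdot\lambda\le0\big\}.
$$

**Lemma 2.** *For each $\gamma>0$ there is $D$ such that w.h.p., for all neurons of layer $l$,*

$$
(f_\theta^*-\gamma)K\le\operatorname{sd}(E_D^\theta)\le\operatorname{sd}(E^\theta)\le(f_\theta^*+\gamma)K .
$$

*Proof.* The middle inequality is an inclusion of cones. For $\lambda\in E^\theta$,

$$
z\cdot\lambda\le(z-\kappa_*b^\theta)\cdot\lambda\le\|(z-\kappa_*b^\theta)_+\|\,\|\lambda\|,
$$

so Lemma 1 gives the upper bound.

For the lower bound, take $\kappa>\kappa_*$ and $W=(Z-\kappa(B+\theta))_+$. Then

$$
\mathbb E[(B+\theta)W]=-\tfrac12f_\theta'(\kappa)<0,\qquad \mathbb E[ZW]=f_\theta(\kappa)-\tfrac\kappa2f_\theta'(\kappa).
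$$

For $\kappa$ close to $\kappa_*$, we have $\mathbb E[ZW]>0$ and $(\mathbb E[ZW])^2/\mathbb EW^2>f^*_\theta-\gamma/2$. These three strict inequalities survive clipping $W$ to $[D^{-1},D]$, provided $D$ is large.

Let $\lambda_\mu$ be $z_\mu-\kappa b^\theta_\mu$ clipped to this interval. By Lemma 1 and the law of large numbers in $z$, with probability tending to one we have $\lambda\in E^\theta_D$ and $(z\cdot\lambda)_+^2/\|\lambda\|^2\ge(f_\theta^*-\gamma/2)K$. ∎

*Proof of Theorem 1(a).* By (8), choose $\theta<0$ with $\alpha f_\theta^*<1$. Condition on $b$ and apply (F1) with Lemma 2, keeping only $K$ columns of $A$ if it has more. With probability $1-O(N^{-2})$, no $\lambda\in E^\theta$ satisfies $A^\top\lambda=0$.

The theorem of the alternative then gives $w$ with $Aw+b^\theta>0$. A union bound covers all $LN$ neurons. ∎

*Proof of Theorem 1(b).* Choose $\theta>0$ with $\alpha f_{2\theta}^*>1$. By (F1), Lemma 2 and a union bound, w.h.p. every neuron of the layer has some $\lambda\in E_D^{2\theta}$ with $A^\top\lambda=0$.

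For any $w$, put $a=Aw+b^\theta$. Then $\lambda\cdot a\le-\theta K/D$, so $D^2\|a_-\|_1\ge\|a_+\|_1+\theta K$. Since $\alpha>2$, (F2) and Lemma 1 give, for all $w$ and all neurons,

$$
\|a\|_1\ge(cK\|w\|-CK)_+,\qquad \|a\|\le C\sqrt K\,(1+\|w\|).
$$

Consequently

$$
(1+D^2)\|a_-\|_1\ge\|a\|_1+\theta K\ge c'K(1+\|w\|).
$$

By Cauchy–Schwarz, $a$ has at least $\|a_-\|_1^2/\|a\|^2\ge c''K$ negative entries. Each corresponds to a stability below $-\theta$. Take $\delta=\min(\theta,c'')$. ∎

*Proof of Corollary 1.* By (F2), the full coupling matrix $\mathbf W$ has norm at most $R+C$. Suppose the fixed points differ from the patterns in $F$ bits. Then $\sum_\mu\|\mathbf W(s^\mu-\sigma^\mu)\|^2\le4(R+C)^2F$.

Theorem 1(b) supplies $\delta NK$ bits with stability below $-\delta$. At each of them, either the bit is flipped or its field has changed by more than $\delta$. Hence $\delta NK\le F\,(1+4(R+C)^2/\delta^2)$. ∎

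## Appendix C. Proof of Theorem 2

All constants in this appendix are absolute. Put $z=\sqrt{(L-1)/\alpha}$, so that $B=1+Z'/z$. If $z^2>4\log L$, then (6) is negative and there is nothing to prove.

Otherwise, let $\theta=1/\log^2L$ and let $F$ be the distribution function of $B+\theta$. Since $\varphi(x)/Q(x)\le1+x$ for $x\ge0$,

$$
p':=F(0)=Q((1+\theta)z)\ge(1-C/\log L)\,p. \tag{9}
$$

**Removing the plastic couplings.** Fix a neuron $i$ and a set $S$ of $N$ other neurons, anywhere in the network. There are at most $(eL)^N$ such sets. Let $A_S=(\sigma_i^\mu\sigma_j^\mu)_{\mu,\,j\in S}$, and let $w_S$ be the bare couplings from $S$ to $i$.

The couplings outside $S$ contribute $b^S=b-A_Sw_S$ to the stabilities. This vector depends only on the patterns at $i$ and outside $S$, so it is independent of $A_S$. After replacement, the stabilities are $b^S+A_Sw$ for some $w\in\mathbb R^N$.

Given the patterns at $i$, the entries of $w_S$ are independent and subgaussian, with variance proxy at most $K/((L-1)N)^2$. By (F2), Bernstein's inequality and a union bound, w.h.p. for all $i$ and $S$,

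$$
\|A_S\|^2\le CN(\alpha+\log L),\qquad \|w_S\|^2\le C\alpha L^{-2}\log L .
$$

As $\alpha\le2L$, this gives $\|b^S-b\|^2\le CN\log L$. So $b^S_\mu\le b_\mu+\theta$ for all but $CN\log^5L$ patterns.

Let $T$ consist of the $\lceil2p'K\rceil$ patterns with the smallest $b^S_\mu$. By Lemma 1, with $\zeta=C\log^5L/\alpha$,

$$
\#\{\mu\in T:b^S_\mu\le x\}\ge K\big(\min\{F(x),2p'\}-\zeta\big)\qquad\text{for all }x. \tag{10}
$$

**A fixed replacement.** The Gaussian $B+\theta$ has positive mean, so $F(x)+F(-x)\ge2p'$ for all $x$. It follows that

$$
\min\{F(x),2p'\}+\min\{F(-x),2p'\}\ge2p' .
$$

For fixed $w$, the entries of $A_Sw$ have a common symmetric law and are independent of $b^S$. Averaging (10) over this law shows that, given $b^S$, the expected number of unstable patterns in $T$ is at least $K(p'-\zeta)$.

**All replacements.** Given $b^S$, apply (F5) to the points $((A_S)_\mu,b^S_\mu)\in\mathbb R^{N+1}$, $\mu\in T$, with $u=2N\log(eL)$. Take a union bound over $i$ and $S$. Then, for every $w$, the number of unstable patterns in $T$ is within

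$$
C\sqrt{|T|\,N\log L}\le\frac{p'K}{\log L}+C'N\log^2L
$$

of its conditional mean. Together with (9), this proves (6).

Finally, if $\alpha\ge\alpha_+$, then $z^2\le2\log L-16\log\log L$. The bound $Q(z)\ge ce^{-z^2/2}/(1+z)$ gives $\alpha p\ge\log^6L$ for large $L$. The second term of (6) is then at most $Cp/\log L$. ∎

## Appendix D. Proof of Theorem 3

We work in one layer, with $\varepsilon=1/\log L$ below a small absolute constant. The constants $C,c$ are absolute, although rates of convergence in $N$ may depend on $L$. We first construct, w.h.p., a symmetric zero-diagonal $J^*$ such that

$$
\text{all stabilities are at least }2\varepsilon,\qquad \|J^*\|_F^2\le\varepsilon^{12}N. \tag{11}
$$

Let $S_\theta(y)=\operatorname{sign}(y)(|y|-\theta)_+$, applied entrywise. A vector is $k$-sparse if it has at most $k$ nonzero entries. Write $\|y\|_{(k)}$ for the norm of the $k$ entries of $y$ that are largest in modulus. We use three elementary facts.

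- **(S1)** If $\|y\|_{(k)}\le\varrho\le\theta\sqrt k$, then $S_\theta(y)$ is $k$-sparse and has norm at most $\varrho$.
- **(S2)** The vector $S_{\theta+\varepsilon}(y)$ has at most $\|S_\theta(y)\|^2/\varepsilon^2$ nonzero entries.
- **(S3)** A Rademacher sum $W$ of variance at most $v$ has $\mathbb E\,S_\theta(W)^2\le4v\,e^{-\theta^2/2v}$, by integration of Hoeffding's bound.

### D.1 The required corrections

Let $x_j\in\{\pm1\}^K$ list the pattern bits of neuron $j$. Its inter-layer fields are $x_j+G_0x_j$, where $G_0=G-I$ is independent of the layer. Define its *demand*

$$
d_j=-S_{1-6\varepsilon}(G_0x_j).
$$

Intra-layer fields equal to $d_j$ would give stabilities of at least $6\varepsilon$. We may therefore lose up to $4\varepsilon$ in meeting the demand.

By (7), w.h.p. every row of $G_0$ has squared norm at most $v=(1+\varepsilon)\alpha_-/L\le\varepsilon$. For large $L$,

$$
\frac{(1-7\varepsilon)^2}{2v}\ge\log L+24\log\log L-16 .
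$$

Put $n=\lfloor N/2\rfloor$. Since $K\le\varepsilon LN$, (S3) gives $\mathbb E\|S_{1-7\varepsilon}(G_0x_j)\|^2\le C\varepsilon^{26}n$, conditionally on $G_0$.

This norm is convex and $\|G_0\|$-Lipschitz in $x_j$. By Talagrand's inequality, w.h.p. it is at most $\varepsilon^{12}\sqrt n$ for every $j$. With (S2), we obtain

$$
\|d_j\|\le\varepsilon^{12}\sqrt n,\qquad d_j\text{ is }\varepsilon^{22}n\text{-sparse}. \tag{12}
$$

### D.2 The core

The first $n$ neurons form the *core*, with $n\times K$ pattern matrix $X$. Put $s=\lceil\varepsilon^6n\rceil$ and $\Phi=[X/\sqrt n,\ I_n]$. Then w.h.p.

$$
\Phi\text{ has }\mathrm{RIP}(2s,\varepsilon^2),\qquad X/\sqrt n\text{ has }\mathrm{RIP}(\varepsilon^{10}n,\varepsilon^4). \tag{13}
$$

For the columns of $X$, both statements follow from (F3), since the logarithm appearing there is at most $2/\varepsilon$. For the cross terms in $\Phi$, (F2) and a union bound show that every $2s\times2s$ submatrix of $X$ has norm at most $C\sqrt{s/\varepsilon}\le\varepsilon^2\sqrt n/2$.

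**Lemma 3.** *Assume (13). For every $s$-sparse $a\in\mathbb R^K$ there is $R(a)\in\mathbb R^n$ with*

$$
\|X^\top R(a)-a\|_\infty\le\frac{2\|a\|}{\varepsilon\sqrt n},\qquad \|R(a)\|_\infty\le\frac{2\|a\|}{\varepsilon n}.
$$

*Proof.* Let $a_0=(a,0)\in\mathbb R^{K+n}$, and define

$$
a_{k+1}=S_{\eta_k}\big((I-\Phi^\top\Phi)a_k\big),\qquad \eta_k=\varepsilon^{2k+2}\|a\|/\sqrt s .
$$

By (13), (S1) and induction, $a_k$ is $s$-sparse with norm at most $\varepsilon^{2k}\|a\|$. The vector

$$
a_0-\Phi^\top\Phi\sum_ka_k=\sum_k\big[(I-\Phi^\top\Phi)a_k-a_{k+1}\big]
$$

has entries bounded by $\sum_k\eta_k\le2\|a\|/(\varepsilon\sqrt n)$. Set $R(a)=n^{-1/2}\Phi\sum_ka_k$. Then $\Phi^\top\Phi\sum_ka_k=(X^\top R(a),\sqrt n\,R(a))$, which gives both bounds. ∎

### D.3 Blocks and initialisation

For $\tau\ge1$, set

$$
\varrho_\tau=2^{-\tau}\varepsilon^{10}\sqrt n,\qquad \theta_\tau=2^{-\tau/4}\frac\varepsilon2,\qquad k_\tau=\Big\lceil\frac{\varrho_\tau^2}{\theta_\tau^2}\Big\rceil,\qquad n_\tau=\lceil2^{-\tau}\varepsilon^7n\rceil .
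$$

Let $\tau_*=O(\log N)$ be the first index with $\varrho_\tau\le\theta_\tau$. For $\tau<\tau_*$ we have

$$
k_\tau\le8\cdot2^{-3\tau/2}\varepsilon^{18}n,\qquad \log(eK/k_\tau)\le C(\tau+1/\varepsilon),\qquad n_\tau\ge c(L)N^{1/3}.
$$

Split the neurons outside the core into blocks $\mathcal B_\tau$ of size $n_\tau$, for $1\le\tau<\tau_*$, and a remaining block $\mathcal B_0$. Its size $n_0$ lies between $n/2$ and $n+1$.

Let $X_\tau$ be the pattern matrix of $\mathcal B_\tau$, and put $k_0=k_1$. By (F3), w.h.p. every $X_\tau/\sqrt{n_\tau}$ has $\mathrm{RIP}(2k_\tau,1/8)$. In particular,

$$
\|X_\tau^\top e\|_{(k_\tau)}\le2\sqrt{n_\tau}\,\|e\|\qquad\text{for all }e. \tag{14}
$$

Each neuron $j$ outside the core will be joined only to the core, through symmetric weights $f_j\in\mathbb R^n$ that are chosen once. It then receives the fields $X^\top f_j$ and adds $f_jx_j^\top$ to the fields of the core.

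We track the outstanding demand of the core by an $n\times K$ matrix $U_\tau$ with the following property.

> **(I$_\tau$)** Every row of $U_\tau$ is $k_\tau$-sparse and has norm at most $\varrho_\tau$. The matrix depends only on $G_0$, $X$ and $X_0,\dots,X_{\tau-1}$.

For $j\in\mathcal B_0$, take $f_j=R(d_j)$. By (12) and Lemma 3, every neuron $j$ satisfies

$$
\|X^\top R(d_j)-d_j\|_\infty\le\varepsilon,\qquad \|R(d_j)\|_\infty\le2\varepsilon^{11}/\sqrt n. \tag{15}
$$

Let $D$ be the matrix whose rows are the demands of the core, and put

$$
U_1=S_{\theta_1}\Big(D-\sum_{j\in\mathcal B_0}f_jx_j^\top\Big).
$$

By (12), (14) and (15), each row inside the parentheses has $\|\cdot\|_{(k_1)}\le C\varepsilon^{11}\sqrt n\le\varrho_1$. So (S1) gives (I$_1$).

### D.4 One stage

Assume (I$_\tau$) with $\tau<\tau_*$, and condition on the data that determine $U_\tau$.

**Reinforcing patterns with many errors.** Let $\gamma_\mu$ be the $(s+1)$-th largest modulus in column $\mu$ of $U_\tau$. Obtain $V$ by applying $S_{\gamma_\mu}$ to that column, for each $\mu$. The columns of $V$ are $s$-sparse, and its rows still obey the bounds in (I$_\tau$). Moreover,

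$$
|\operatorname{supp}\gamma|\le\frac{nk_\tau}s\le3\varepsilon^{12}n,\qquad \|\gamma\|\le\frac{\|U_\tau\|_F}{\sqrt s}\le\varepsilon^{-3}\varrho_\tau. \tag{16}
$$

With $P=\operatorname{diag}(\gamma)$, add the off-diagonal part of $XPX^\top/n$ to the couplings within the core.

**Connecting the next block.** For $j\in\mathcal B_\tau$, put $w_j=Vx_j/n_\tau$. Its entries $w_{ij}$ are Rademacher sums of variance at most $\omega^2$, where

$$
\omega:=\frac{\varrho_\tau}{n_\tau}\in\Big[\frac{\varepsilon^3}{2\sqrt n},\ \frac{\varepsilon^3}{\sqrt n}\Big].
$$

The entries of $X^\top w_j$ are also Rademacher sums. Because the columns of $V$ are $s$-sparse, (13) shows that their variances over any set $T$ of $s$ patterns sum to

$$
\frac{\|X_T^\top V\|_F^2}{n_\tau^2}\le\frac{\varepsilon^4n\|V\|_F^2}{n_\tau^2}\le\Omega^2,\qquad \Omega:=\varepsilon^2n\omega .
$$

Apart from the $s$ largest, each variance is thus at most $\Omega^2/s\le\varepsilon^4$. By (S3),

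$$
\mathbb E\|S_\varepsilon(X^\top w_j)\|^2\le\Omega^2+\frac{4K\Omega^2}s\,e^{-1/(2\varepsilon^2)}\le2\Omega^2 .
$$

Let $\chi_j=1$ if $\|S_\varepsilon(X^\top w_j)\|\le\Omega/\sqrt\varepsilon$, and $\chi_j=0$ otherwise. Markov's inequality gives $\mathbb P(\chi_j=0)\le2\varepsilon$.

Set $a_j=\chi_jS_{2\varepsilon}(X^\top w_j)$. Then $\|a_j\|\le\varepsilon^{3/2}n\omega\le\varepsilon^{9/2}\sqrt n$, and $a_j$ is $s$-sparse by (S2). Define

$$
f_j=\chi_jw_j-R(a_j)+R(d_j).
$$

Lemma 3 and (15) give

$$
\|X^\top f_j-d_j\|_\infty\le4\varepsilon,\qquad \|f_j-\chi_jw_j\|_\infty\le3\sqrt\varepsilon\,\omega. \tag{17}
$$

Every neuron of the block therefore has stabilities of at least $2\varepsilon$.

**The remaining demand.** Put

$$
\widetilde U=V-\sum_{j\in\mathcal B_\tau}f_jx_j^\top-XP\Big(\frac{X^\top X}n-I\Big),\qquad U_{\tau+1}=S_{\theta_{\tau+1}}(\widetilde U).
$$

With $e_{ij}=w_{ij}-f_{ij}$, row $i$ of $\widetilde U$ equals

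$$
V_i\Big(I-\frac{X_\tau^\top X_\tau}{n_\tau}\Big)+\sum_{j\in\mathcal B_\tau}e_{ij}x_j^\top-X_iP\Big(\frac{X^\top X}n-I\Big).
$$

We bound the three terms in the norm $\|\cdot\|_{(k_\tau)}$.

- The first is at most $\varrho_\tau/8$, by the RIP of $X_\tau$.
- The third is at most $\varepsilon^4\|\gamma\|\le\varepsilon\varrho_\tau$, by (13) and (16).
- For the second, the variables $(1-\chi_j)w_{ij}^2$ are independent over $j$ and subexponential at scale $C\omega^2$. By Cauchy–Schwarz, their mean is at most $\sqrt{6\varepsilon}\,\omega^2$. Bernstein's inequality and (17) give $\sum_je_{ij}^2\le C\sqrt\varepsilon\,\omega^2n_\tau$, except with probability $e^{-c\varepsilon n_\tau}$. By (14), the term is then at most $C\varepsilon^{1/4}\varrho_\tau$.

For small $\varepsilon$, the sum is at most $\varrho_\tau/2=\varrho_{\tau+1}$. As $k_{\tau+1}\le k_\tau$, (S1) gives (I$_{\tau+1}$).

Since $n_\tau\ge c(L)N^{1/3}$, the failure probabilities sum to $o(1)$ over all rows and stages. At the last stage, every entry of $\widetilde U$ has modulus at most $\varrho_{\tau_*}\le\theta_{\tau_*}$. Hence $U_{\tau_*}=0$.

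### D.5 Stability of the core and size of the couplings

Let $H_\tau$ be the intra-layer fields of the core before stage $\tau$. Consider the quantities

$$
X_{i\mu}\,(H_\tau+U_\tau-D)_{i\mu}. \tag{18}
$$

At $\tau=1$ they are at least $-\theta_1$. By construction,

$$
H_{\tau+1}+\widetilde U=H_\tau+V+XP-\frac{\operatorname{tr}P}n\,X .
$$

Since $|V-U_\tau|_{i\mu}\le\gamma_\mu$, we have $X_{i\mu}(V+XP)_{i\mu}\ge X_{i\mu}(U_\tau)_{i\mu}$. Stage $\tau$ therefore lowers (18) by at most $\theta_{\tau+1}+\operatorname{tr}P/n$.

By (16), $\operatorname{tr}P/n\le2^{-\tau}\varepsilon^7$, while $\sum_\tau\theta_\tau\le3\varepsilon$. The total loss is at most $4\varepsilon$. As $U_{\tau_*}=0$, all core stabilities are at least $2\varepsilon$.

The Frobenius norm has three contributions.

- By (15), the block $\mathcal B_0$ has $\sum_j\|f_j\|^2\le C\varepsilon^{22}n$.
- By the RIP of $X_\tau$ and (17), the block $\mathcal B_\tau$ has $\sum_j\|f_j\|^2\le Cn\omega^2n_\tau\le C2^{-\tau}\varepsilon^{13}n$.
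- By (13) and (16), the reinforcement at stage $\tau$ has Frobenius norm at most $2\|\gamma\|\le2^{1-\tau}\varepsilon^7\sqrt n$.

Thus $\|J^*\|_F^2\le C\varepsilon^{13}N$, which proves (11).

### D.6 Convergence of replay

This is the argument of Novikoff (1962). View $J$ as the vector of its entries above the diagonal. Each stability is an affine function of $J$, with a gradient $a$ satisfying $\|a\|^2=N-1$. A correction adds $(\varepsilon/N)a$ to $J$.

Whenever a correction is made, (11) gives $a\cdot(J^*-J)\ge\varepsilon$. So $\|J-J^*\|^2$ decreases by at least $\varepsilon^2/N$. Its initial value is at most $\varepsilon^{12}N/2$, which allows at most $\varepsilon^{10}N^2/2$ corrections.

The distance to $J^*$ never increases, so the output satisfies $\|J\|_F\le2\|J^*\|_F$. A union bound over the $L$ layers completes the proof. ∎
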